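# Semidefinite oracles, conic lifts and arithmetic circuits: a local equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Permenter, Friberg and Andersen solve arbitrary semidefinite programs with an oracle for relative interior solutions of homogeneous models. We show that, near generic inputs, an oracle call with matrices of order $n$ can be replaced by a nonsingular system of $O(n^4)$ quadratic equations. Genericity is relative to the given family of problems, all of which may be ill-posed. Consequently, a polynomial computed on an open set with this oracle has a real arithmetic circuit of size polynomial in the cost, the degree and the number of variables.

We apply the construction to closed, full-dimensional, convex semialgebraic sets in $\mathbb R^N$. If such a set has a lift of order $n$ over semidefinite, exponential and power cones, then each irreducible boundary polynomial of degree $d$ has a circuit of size $\mathrm{poly}(n,N,d)$. Conversely, near a generic boundary point, a circuit for the boundary polynomial gives a second-order cone lift of polynomial order, and so does a semidefinite lift. It follows that Valiant's conjecture $\mathrm{VP}\neq\mathrm{VNP}$ over $\mathbb R$ is equivalent to a superpolynomial lower bound for lifts of arbitrarily small pieces of an explicit convex epigraph. The conjecture also excludes polynomial-order lifts of the hyperbolicity cone of the matching polynomial. All constructions are nonuniform and use real constants.

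## 1 Introduction

Fix a closed convex cone $\mathcal K$, a linear map $A$ into $\mathbb R^m$, and vectors $b$ and $c$. The conic problem

$$
\text{minimize }\langle c,z\rangle\quad\text{subject to}\quad Az=b,\ z\in\mathcal K \tag{1}
$$

has the self-dual homogeneous model [28]

$$
\begin{gathered}
Az=b\tau,\qquad A^*y+s=c\tau,\qquad \langle b,y\rangle-\langle c,z\rangle=\kappa,\\
(z,s,y,\tau,\kappa)\in\mathcal K\times\mathcal K^*\times\mathbb R^m\times\mathbb R_+^2 .
\end{gathered}\tag{2}
$$

Permenter, Friberg and Andersen [19] proved that a relative interior solution of (2) always supplies an optimal pair, an improving ray or a facial reduction certificate. An oracle for such solutions therefore solves every instance of (1). They also stressed that this oracle is an idealization: when facial reduction is needed, the problem is ill-posed and the embedding is not strictly complementary.

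This paper asks how much computational power the idealization hides. A nondegenerate, strictly complementary solution of a semidefinite program is a simple root of its optimality conditions [1]. There the oracle does locally what Newton's method does. Other solutions can be roots of exponential multiplicity, so degenerate programs might compute functions far beyond the reach of ordinary arithmetic. The same possibility arises for *lifts*, that is, descriptions of a convex set as a projection of a conic feasible set.

We show that, locally and at generic inputs, degeneracy gives at most a polynomial advantage. A relative interior solution is part of a simple root of another system, which has only $O(n^4)$ unknowns (Theorem 1). This system records the position of the constraint subspace relative to a weighted flag, read off from a central path. Nothing is assumed about Slater's condition, strict complementarity or singularity degree.

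Table 1 lists the resulting conversions. The main consequence is Theorem 3. For boundaries of polynomial degree, it shows that the least order of a lift near a generic boundary point is polynomially equivalent to the circuit complexity of the boundary polynomial. Local lower bounds for lifts are thus the same problem as circuit lower bounds.

| Given | Obtained | Valid |
|---|---|---|
| Oracle algorithm of cost $s$ | Nonsingular quadratic system with $O(s^4)$ unknowns | Near generic inputs |
| Lift of order $n$ over semidefinite, exponential and power cones | Circuit of size $\mathrm{poly}(n,N,d)$ | For each boundary polynomial of degree $d$ |
| Circuit of size $s$ for the boundary polynomial | Second-order lift of order $O((s+N)^2)$ | Near generic boundary points |
| Semidefinite lift of order $n$ | Second-order lift of order $O((n^4+N)^2)$ | Near generic boundary points |

*Table 1: The conversions proved in Theorems 2 and 3. The convex sets are closed, semialgebraic and full-dimensional in $\mathbb R^N$.*

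The closest earlier result is due to Oliveira [18]. Assuming $\mathrm{VP}\ne\mathrm{VNP}$, he excluded small spectrahedral descriptions of the hyperbolicity cone of the matching polynomial. His argument factors a determinant and does not cover projections. Corollary 3 allows projections, as well as exponential and power cones. Lee, Raghavendra and Steurer [15] give unconditional superpolynomial bounds for semidefinite lifts of polytopes, but these rest on global slack patterns. The bound of Fawzi and Safey El Din [9] uses the degree of the boundary and is of order $\sqrt{\log d}$. In the other direction, Tarasov and Vyalyi [25] simulate circuits by semidefinite feasibility problems. Helton and Nie [11] and Scheiderer [21, 22] construct lifts under curvature assumptions. Our second-order construction is a quantitative form of Scheiderer's method that also permits flat directions.

Multiple roots are a familiar obstacle in algebraic complexity. Bürgisser [4] removes them by perturbation, which bounds only border complexity, and a perturbation along the central path would have the same limitation. The size of a general deflated system [16] depends on the singularity. For degenerate semidefinite programs, Kolmogorov, Naldi and Zapata [14] construct systems with an isolated correct solution. Fractional orders along the central path are studied in [3, 6, 17, 23]. Our rigidity lemma is suggested by the canonical flags of geometric invariant theory [13], although its proof is elementary.

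Section 2 collects definitions and two standard facts about circuits. Section 3 constructs the nonsingular system. Section 4 applies it to oracle algorithms, and Section 5 applies it to lifts.

## 2 Background on lifts and circuits

### 2.1 Cones and lifts

Write $\mathbb S^n$ for the symmetric matrices of order $n$ and $\mathbb S^n_+$ for the positive semidefinite cone. The exponential and power cones are

$$
\operatorname{cl}\{z: z_1>0,\ z_3\ge z_1e^{z_2/z_1}\},\qquad
\{z:z_1,z_2\ge0,\ |z_3|\le z_1^{1-\theta}z_2^\theta\}\quad(0<\theta<1).
$$

A *standard cone* is a finite product of cones of these three kinds. Its *order* is the sum of the orders of its semidefinite factors, plus three for each other factor.

**Definition 1.** A *lift* of $\mathcal C\subseteq\mathbb R^N$ is a description
$$\mathcal C=\{v:(v,z)\in\mathcal A\text{ for some }z\in\mathcal K\},$$
where $\mathcal A$ is an affine subspace and $\mathcal K$ is a standard cone. Its order is that of $\mathcal K$. It is *semidefinite* if all factors are semidefinite, and *second-order* if all factors are $\mathbb S^2_+$, the three-dimensional Lorentz cone.

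The boundary of an exponential or power cone consists of finitely many polyhedral faces and one or two *curved pieces*. After possibly changing the sign of $z_3$, a curved piece consists of the points $\lambda(1,\eta,\varphi(\eta))$ with $\lambda>0$. Here $\varphi=\exp$ on $\mathbb R$, or $\varphi(\eta)=-\eta^\theta$ on $(0,\infty)$. Near such a point the cone is given by $z_3\ge z_1\varphi(z_2/z_1)$, and $\varphi''>0$.

*Definable* means definable with parameters in the real exponential field. This covers semialgebraic sets and standard cones. The structure is o-minimal [27], so the following facts hold [7]:

- Definable families of nonempty sets have definable selections.
- Definable maps on open sets are continuous on dense open subsets.
- Definable sets with empty interior are nowhere dense.

### 2.2 Circuits and regular systems

For a real polynomial $g$, let $\operatorname{circ}(g)$ be the least number of operations $+,-,\times$ that compute $g$ from its variables and real constants. We use two results of Strassen [24, 5]:

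- The homogeneous parts of $g$ up to degree $D$ can be computed with $O(D^2\operatorname{circ}(g))$ operations.
- Divisions can be removed from a circuit for a polynomial, at a cost polynomial in the circuit size, the degree and the number of variables.

The permanent $\operatorname{per}_n$ is VNP-complete [26]. Hence $\mathrm{VP}=\mathrm{VNP}$ over $\mathbb R$ exactly when $\operatorname{circ}(\operatorname{per}_n)$ is polynomially bounded.

**Definition 2.** Let $f$ be a scalar or vector function defined near $x_0\in\mathbb R^N$. A *regular system* of size $k$ for $f$ at $x_0$ consists of $k$ equations $G(x,y)=0$ of degree at most two, with $y\in\mathbb R^k$, and a continuous solution $y(x)$ defined near $x_0$. We require that $G_y(x_0,y(x_0))$ be invertible and that each component of $f$ be a component of $y$. An *analytic regular system* may also contain equations $y_i=\psi(y_j)$, with $\psi$ analytic near $y_j(x_0)$.

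By the implicit function theorem, $y(x)$ is analytic, and it is semialgebraic in the quadratic case. The system remains regular at nearby points. An overdetermined system with injective $G_y$ yields a regular system by discarding equations. A circuit is a regular system with one unknown per gate.

The next two lemmas are standard in polynomial factorization [12, 4]. We prove the forms needed here.

**Lemma 1.** *Suppose $f$ has an analytic regular system of size $k$ at $x_0$. For $D\ge1$, its Taylor polynomial of degree $D$ at $x_0$ has a circuit of size $O(D^4(k+N)^3)$.*

*Proof.* Translate so that $x_0=0$ and $y(0)=0$. Obtain $\widetilde G$ by replacing each $\psi$ with its Taylor polynomial of degree $D$. Starting from $y^{(0)}=0$, iterate
$$y^{(i+1)}=y^{(i)}-G_y(0,0)^{-1}\widetilde G(x,y^{(i)}).$$
The $y$-derivative of the iteration map vanishes at the origin. By induction, $y^{(i)}-y(x)=O(\|x\|^{i+1})$ for $i\le D$. Each iteration costs $O(k(k+N)^2+kD)$. Now extract the homogeneous parts of $y^{(D)}$ up to degree $D$. ∎

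**Lemma 2.** *Let $g(x,t)$ be irreducible of degree $d$, with a nonzero coefficient of $t^d$. Suppose $g(x,f(x))=0$ near $x_0$, where $f$ has an analytic regular system of size $k$ at $x_0$. Then $\operatorname{circ}(g)\le\mathrm{poly}(k,N,d)$.*

*Proof.* Assume that $x_0=0$ and that $g$ is monic in $t$. Put $D=d^2$ and let $f_D$ be the Taylor polynomial of degree $D$. Over $\mathbb F=\mathbb R(\xi_1,\dots,\xi_N)$, seek a polynomial $h(r,t)$ of total degree $d$, with coefficient one at $t^d$, such that
$$h(r,f_D(r\xi))\equiv0\pmod{r^{D+1}}.$$
These are linear equations for the coefficients of $h$. One solution is $g(r\xi,t)$.

This solution is irreducible over $\mathbb F(r)$. Indeed, $g$ is irreducible over $\mathbb R(x)$, and $\mathbb F(r)$ is a purely transcendental extension of $\mathbb R(x)$ under $x=r\xi$. For any solution $h$, the resultant in $t$ of $h$ and $g(r\xi,t)$ has degree at most $D$ in $r$. It lies in the ideal generated by these two polynomials, so substituting $t=f_D(r\xi)$ shows that $r^{D+1}$ divides it. It therefore vanishes, and $h=g(r\xi,t)$.

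By Lemma 1, the coefficients of the linear equations have circuits of polynomial size. Solve the equations by Gaussian elimination over $\mathbb F$, set $r=1$, and remove divisions. ∎

## 3 Regular systems for homogeneous models

We work with $\mathcal L\cap\mathbb S^n_+$ for an arbitrary subspace $\mathcal L\subseteq\mathbb S^n$. For a semidefinite program, the solution set of (2) is a linear image of such a cone: split the free variables and place all variables in diagonal blocks. Linear maps take relative interiors onto relative interiors [20, Theorem 6.6]. Recall also that the relative interior of $\mathcal L\cap\mathbb S^n_+$ consists of its elements of maximum rank.

### 3.1 Weights

For $0<\mu\le1$, let $W(\mu)$ minimize $\operatorname{tr}W-\log\det W$ over the positive definite matrices in $\mu I+\mathcal L$. The minimizer exists and is unique. It is characterized by

$$
W(\mu)\succ0,\qquad W(\mu)-\mu I\in\mathcal L,\qquad W(\mu)^{-1}-I\in\mathcal L^\perp, \tag{3}
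$$

so it is semialgebraic in $\mu$.

**Lemma 3.** *There is a unique orthogonal decomposition $\mathbb R^n=\bigoplus_aV_a$, indexed by rational weights $a\in[0,1]$, with the following property. If $D_\mu$ acts on $V_a$ as multiplication by $\mu^{a/2}$, then*

$$
\widehat W=\lim_{\mu\downarrow0}D_\mu^{-1}W(\mu)D_\mu^{-1}\quad\text{exists and is positive definite.} \tag{4}
$$

*Moreover, $W(0)=\lim_{\mu\downarrow0} W(\mu)$ has range $V_0$ and lies in $\operatorname{relint}(\mathcal L\cap\mathbb S^n_+)$.*

*Proof.* Orthogonality in (3) gives
$$\langle W(\mu),W(\nu)^{-1}\rangle=\operatorname{tr}W(\mu)+\mu\operatorname{tr}W(\nu)^{-1}-n\mu .$$
Taking $\nu=\mu$ bounds both $\operatorname{tr}W(\mu)$ and $\mu\operatorname{tr}W(\mu)^{-1}$ by $2n$. Hence

$$
\frac{\mu}{2n}I\preceq W(\mu)\preceq2nI,\qquad W(\mu)\preceq4nW(\nu)\quad(\mu\le\nu). \tag{5}
$$

For $v\ne0$, the positive semialgebraic function $v^TW(\mu)v$ is asymptotic to a positive multiple of $\mu^{\omega(v)}$, with $\omega(v)$ rational. By (5), $\omega(v)\in[0,1]$. Put $\omega(0)=\infty$. The triangle inequality shows that $\{\omega\ge a\}$ and $\{\omega>a\}$ are subspaces. Let $V_a$ be the orthogonal complement of the second in the first. Every nonzero $v\in V_a$ has $\omega(v)=a$.

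In an orthonormal basis adapted to the $V_a$, the matrix in (4) is positive definite with bounded diagonal. Being bounded and semialgebraic, it has a limit $\widehat W\succeq0$. Rescaling the inequality $W(\mu/2)\preceq4nW(\mu)$ gives
$$D_{1/2}\widehat WD_{1/2}\preceq4n\widehat W.$$
Thus $\ker\widehat W$ is invariant under $D_{1/2}$. If this kernel were nonzero, it would contain a nonzero $v$ in some $V_a$. But $v^T\widehat Wv=\lim\mu^{-a}v^TW(\mu)v>0$ for such $v$. This proves (4).

Conversely, (4) implies that $\omega(v)$ is the least weight at which $v$ has a nonzero component. This proves uniqueness.

By (3) and (4), $W(0)$ belongs to $\mathcal L\cap\mathbb S^n_+$ and has range $V_0$. Any $Z$ in this cone satisfies $\langle Z,W(\mu)^{-1}\rangle=\operatorname{tr}Z$, and hence $Z\preceq(\operatorname{tr}Z)W(\mu)$. In the limit, $\operatorname{rank}Z\le\operatorname{rank}W(0)$. ∎

### 3.2 Rigidity

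Give the block $V_a\times V_{a'}$ of a symmetric matrix the weight $(a+a')/2$. Let $\pi_w$ be the projection onto the blocks of weight $w$. Let $F_w$ be the space of matrices supported on blocks of weight at most $w$.

Choose a basis $B_j$ of $\mathcal L$ and weights $w_j$ such that, for every $w$, the $B_j$ with $w_j\le w$ form a basis of $\mathcal L\cap F_w$. The leading parts $\pi_{w_j}B_j$ are linearly independent. Their span $\mathcal L^0$ contains $\pi_w(\mathcal L\cap F_w)$ for every $w$.

Call a square matrix $\Omega$ *raising* if $\Omega V_a\subseteq\bigoplus_{a'>a}V_{a'}$ for all $a$. Write $\rho(\Omega)Z=\Omega Z+Z\Omega^T$.

**Lemma 4.** *If $\Omega$ is raising and $\rho(\Omega)B_j\in\mathcal L+F_{w_j}$ for every $j$, then $\Omega=0$.*

*Proof.* Suppose $\Omega\neq0$. Decompose it according to the amount by which it raises weights. Let $\Omega_*$ be the nonzero part that raises them most, say by $2\gamma>0$.

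Choose $H_j\in F_{w_j}$ with $\rho(\Omega)B_j+H_j\in\mathcal L$. This matrix lies in $F_{w_j+\gamma}$, and its part of weight $w_j+\gamma$ is $\rho(\Omega_*)\pi_{w_j}B_j$. Therefore $\rho(\Omega_*)\mathcal L^0\subseteq\mathcal L^0$. With $u_t=\exp(t\Omega_*)$, it follows that
$$u_t\mathcal L^0u_t^T=\mathcal L^0\qquad(t\in\mathbb R).$$

Since $\mu^{w_j}D_\mu^{-1}B_jD_\mu^{-1}\to\pi_{w_j}B_j$, the subspaces $D_\mu^{-1}\mathcal LD_\mu^{-1}$ converge to $\mathcal L^0$. Their orthogonal complements $D_\mu\mathcal L^\perp D_\mu$ converge to $(\mathcal L^0)^\perp$. Let $P_0$ and $P_1$ be the orthogonal projectors onto $V_0$ and $V_1$, either of which may be zero. Rescaling (3) and taking limits gives
$$\widehat W-P_1\in\mathcal L^0,\qquad \widehat W^{-1}-P_0\in(\mathcal L^0)^\perp .$$

All weights lie in $[0,1]$, so $u_tP_1=P_1$ and $P_0u_t=P_0$. In particular, $u_t\widehat Wu_t^T-P_1\in\mathcal L^0$. Pairing this matrix with $\widehat W^{-1}-P_0$ yields
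$$\|\widehat W^{-1/2}u_t\widehat W^{1/2}\|_F^2=\langle\widehat W,P_0\rangle+\langle\widehat W^{-1},P_1\rangle .$$
Thus $u_t$ is bounded on $\mathbb R$. It is also a polynomial in $t$, because $\Omega_*$ is nilpotent. So it is constant and $\Omega_*=0$, a contradiction. ∎

Below, $E_{ij}$ denotes a matrix unit.

**Example 1.** Let $\mathcal L=\{Z\in\mathbb S^3:Z_{33}=0,\ Z_{22}=Z_{13}\}$. For $v=(1,p,q)$, the condition $vv^T\in\mathcal L$ reads $q^2=0$, $p^2=q$. Its only root has multiplicity four.

The weights are $0,\frac12,1$. Apply the hypothesis of Lemma 4 to the basis elements $E_{11}$, $E_{12}+E_{21}$ and $E_{23}+E_{32}$. It gives $\Omega_{31}=0$, $\Omega_{32}=2\Omega_{21}$ and $\Omega_{32}=0$, respectively. The indefinite elements of $\mathcal L$ supply the missing first-order equations.

### 3.3 The equations

Write $W(0)=\sum_{w_j=0}\beta_jB_j$. Given another subspace $\mathcal L'$, consider the following system in a raising matrix $\Omega$ and matrices $Y_j\in F_{w_j}$:

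$$
uY_ju^T\in\mathcal L',\qquad Y_j-B_j\perp\mathcal L\cap F_{w_j},\qquad\text{where }u=I+\Omega. \tag{6}
$$

Its *output* is $R=u\big(\sum_{w_j=0}\beta_jY_j\big)u^T$. For $\mathcal L'=\mathcal L$, it has the *base solution* $\Omega=0$, $Y_j=B_j$, with output $W(0)$.

**Lemma 5.** *Let $\mathcal L(x)$ be a definable family of subspaces over a ball $U$. There is a point $x_0\in U$ with the following property. If (6) is built from $\mathcal L=\mathcal L(x_0)$ and $\mathcal L'=\mathcal L(x)$, then it has a continuous solution near $x_0$ through the base solution, and its output satisfies*
$$R(x)\in\operatorname{relint}(\mathcal L(x)\cap\mathbb S^n_+).$$

*Proof.* Fix a rational vector $\alpha$. Consider the pairs $(x,Q)$ such that $Q$ is orthogonal and its $i$th column lies in the weight space $V_{\alpha_i}$ of $\mathcal L(x)$ for every $i$. By the characterization (4), these pairs form a definable set. Countably many projections of such sets cover $U$. By Baire's theorem, one projection has nonempty interior.

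On a smaller ball we may therefore choose $Q(x)$ definably and continuously, with $\alpha$ fixed. We may also assume that $\mathcal L(x)$ is continuous and that its intersections with its own spaces $F_w$ have constant dimensions. Take $x_0$ in this ball and rotate coordinates so that $Q(x_0)=I$. From now on, $V_a$ and $F_w$ refer to $x_0$.

Near $x_0$, block Gaussian elimination gives a continuous factorization $Q(x)=u(x)p(x)$. Here $u-I$ is raising, $pV_a\subseteq\bigoplus_{a'\le a}V_{a'}$, and $u(x_0)=p(x_0)=I$. Since $pF_wp^T=F_w$, the spaces
$$u^{-1}\mathcal L(x)u^{-T}\cap F_w=p\big(Q^T\mathcal L(x)Q\cap F_w\big)p^T$$
have constant dimension, and so vary continuously. Near $x_0$, orthogonal projection maps each of them isomorphically onto $\mathcal L\cap F_w$. Let $Y_j(x)$ be the preimage of $B_j$ for $w=w_j$. This gives a continuous solution of (6).

The matrix $\sum_{w_j=0}\beta_jY_j(x)$ is supported on $V_0\times V_0$ and is close to $W(0)$. Hence $R(x)\in\mathcal L(x)$ is positive semidefinite of rank $\dim V_0$. Since $\alpha$ is constant, Lemma 3 shows that this rank is maximum. ∎

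**Theorem 1.** *Let $M(x)$ be a linear map on $\mathbb S^n$ whose entries have a regular system of size $k$ at a point $\bar x$. Arbitrarily near $\bar x$ there is a point $x_0$ at which this system extends to a regular system of size $k+O(n^4)$ for a matrix function*
$$R(x)\in\operatorname{relint}(\ker M(x)\cap\mathbb S^n_+).$$

*Proof.* Apply Lemma 5 to $\mathcal L(x)=\ker M(x)$. Adjoin the unknowns of (6), together with unknowns for $uY_j$, for $T_j=uY_ju^T$ and for $R$. There are $O(n^4)$ of them. The membership conditions become $M(x)T_j=0$, so all equations have degree at most two.

It remains to show that the Jacobian in the new unknowns is injective. The auxiliary unknowns are determined by $(\Omega,Y_j)$. A kernel vector $(\dot\Omega,\dot Y_j)$ satisfies
$$\rho(\dot\Omega)B_j+\dot Y_j\in\mathcal L,\qquad \dot Y_j\in F_{w_j},\qquad \dot Y_j\perp\mathcal L\cap F_{w_j}.$$
Lemma 4 gives $\dot\Omega=0$. Then $\dot Y_j$ lies in $\mathcal L\cap F_{w_j}$ and is orthogonal to it, so $\dot Y_j=0$. ∎

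## 4 Algorithms that call the oracle

An *oracle algorithm* is a finite computation tree with input $x\in\mathbb R^N$. It may use real constants, the four arithmetic operations, sign tests and oracle calls. A call takes a previously computed linear map $M$ on some $\mathbb S^n$ and returns a point of $\operatorname{relint}(\ker M\cap\mathbb S^n_+)$.

A call costs $n$, and every other step costs one. The cost of the algorithm is the largest cost of a branch. It *computes* $f$ on $U$ if it outputs $f(x)$ for every $x\in U$ and every sequence of valid oracle answers.

**Theorem 2.** *Suppose an oracle algorithm of cost $s$ computes $f$ on a nonempty open set $U\subseteq\mathbb R^N$.*

1. *The function $f$ has a regular system of size $O(s^4)$ at every point of a dense open subset of $U$.*
2. *If $f$ agrees on $U$ with a polynomial $g$ of degree $d\geq1$, then $\operatorname{circ}(g)=O(d^4(s^4+N)^3)$.*

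*Proof.* Start with any ball in $U$ and descend the tree. We maintain a ball, valid oracle answers on it, and a system for all values computed so far that is regular throughout the ball.

An arithmetic operation adds one unknown. For a sign test, continuity lets us shrink the ball until the outcome is constant. For an oracle call, use the answer given by Theorem 1 and shrink the ball around $x_0$.

At the leaf, the system has size $O(s^4)$ and includes $f$. The points at which such a system exists are therefore dense, and they form an open set. The second statement follows from Lemma 1. ∎

In particular, the theorem covers programs with duality gaps or unattained optimal values.

**Corollary 1.** *Let $\mathcal K=\mathbb S^n_+$, and let the data of (1) be computed from $x\in\mathbb R^N$ by a circuit of size $s$. Suppose the optimal value is finite on a nonempty open set $U$. Then it has a regular system of size $\mathrm{poly}(s,n,m)$ at every point of a dense open subset of $U$. If it agrees on $U$ with a polynomial $g$ of degree $d$, then $\operatorname{circ}(g)\le\mathrm{poly}(s,n,m,N,d)$.*

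*Proof.* Algorithm 1 of [19] repeatedly takes a relative interior solution of (2). While $\tau=\kappa=0$, it replaces the primal or the dual cone by a proper face exposed by that solution. If the optimal value is finite, the algorithm ends with $\tau>0$, and the value is $\langle c,z\rangle/\tau$ [19, Theorem 5 and Corollary 3].

In coordinates computed by Gaussian elimination, every cone encountered is a product of some $\mathbb S^r_+$, free coordinates and zero coordinates. Each replacement lowers $r$. The procedure is therefore an oracle algorithm of polynomial cost, and Theorem 2 applies. ∎

## 5 Lifts of convex sets

### 5.1 From lifts to regular systems

The boundary of a lifted set is locally the graph of an optimal value function. For a semidefinite lift, Theorem 1 applies to it directly. We handle exponential and power cones by replacing them with osculating second-order cones, whose points of contact become further unknowns.

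**Proposition 1.** *Let $f$ be finite and convex near $\bar x$. Suppose a set with a lift of order $n$ agrees with the epigraph of $f$ near $(\bar x,f(\bar x))$. Then $f$ has an analytic regular system of size $O(n^4)$ at points arbitrarily near $\bar x$. If the lift is semidefinite, the system can be taken quadratic.*

*Proof.* **Step 1: complementary solutions.** Write the lift as $(x,t,z)\in\mathcal A$, $z\in\mathcal K$. Replace $\mathcal K$ by its smallest face containing all feasible $z$, and work in the span of that face. Proper faces of three-dimensional cones are polyhedral. The relative interior of the lifted set now consists of its points with $z\in\operatorname{int}\mathcal K$. By [20, Theorem 6.6], such points lie over every $x$ near $\bar x$.

The subspace $\mathcal A$ contains no line in the $t$-direction, so $t$ is an affine function of $(x,z)$ on $\mathcal A$. By convexity, near $\bar x$ we therefore have

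$$
f(x)=\ell(x)+\min\{\langle c,z\rangle:z\in\mathcal K\cap(z_0(x)+\mathcal N)\}, \tag{7}
$$

where $\ell$ and $z_0$ are affine and $\mathcal N$ is a fixed subspace. The minimum is attained and Slater's condition holds. Hence there are an optimal $z(x)$ and a slack $s(x)\in\mathcal K^*\cap(c+\mathcal N^\perp)$ with $\langle z(x),s(x)\rangle=0$.

Choose these definably. Shrink to a ball on which they are continuous and each exponential or power factor $i$ stays in one of three cases.

- If $s_i(x)=0$, replace the factor by $\mathbb R^3$.
- If $z_i(x)$ lies in a fixed polyhedral face, replace the factor by that face.
- Otherwise $s_i(x)\ne0$, and $z_i(x)$ is a positive multiple of $(1,\eta_i(x),\varphi_i(\eta_i(x)))$ on a fixed curved piece.

These replacements preserve the complementary solution. Express all polyhedral factors as linear images of orthants. We retain the form (7), with only semidefinite factors and factors of the third kind, of total order $O(n)$.

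**Step 2: osculating cones.** For each factor of the third kind, dropping the index, define a linear isomorphism $\mathbb R^3\to\mathbb S^2$ by

$$
\Phi(\eta)z=\begin{pmatrix}z_1&z_2-\eta z_1\\[2pt] z_2-\eta z_1&\dfrac{2\big(z_3-\varphi(\eta)z_1-\varphi'(\eta)(z_2-\eta z_1)\big)}{\varphi''(\eta)}\end{pmatrix}.
$$

Let $\Pi$ be the projection onto the $(2,2)$ entry. Differentiation gives

$$
\Phi'(\eta)\Phi(\eta)^{-1}=-\rho(E_{21})-\frac{\varphi'''(\eta)}{\varphi''(\eta)}\,\Pi. \tag{8}
$$

At $\eta=\eta_i(x)$, the map $\Phi$ sends $z_i(x)$ to a positive multiple of $E_{11}$. Its inverse adjoint sends the normal vector $s_i(x)$ to a positive multiple of $E_{22}$. Replacing the factor by $\Phi(\eta_i(x))^{-1}\mathbb S^2_+$ thus preserves the complementary solution and the optimal value.

Let $\mathcal H(x)$ be the subspace of triples $(z,s,\tau)$ satisfying

$$
z-\tau z_0(x)\in\mathcal N,\qquad s-\tau c\in\mathcal N^\perp,\qquad
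\langle c,z\rangle+\langle z_0(x),s\rangle=\tau\langle c,z_0(x)\rangle .
$$

This is the linear part of (2) with $\kappa=0$. Its equations have coefficients affine in $x$, and $\langle z,s\rangle$ vanishes identically on it.

Let $\Psi(\eta)$ arrange a triple as a block diagonal matrix. On each curved factor it applies $\Phi(\eta_i)$ to $z_i$ and the inverse adjoint to $s_i$. Put $\mathcal L(x)=\Psi(\eta(x))\mathcal H(x)$.

The complementary solution gives a positive semidefinite element of $\mathcal L(x)$ with $\tau=1$. Polarizing the identity $\langle z,s\rangle=0$ gives
$$\langle z,s(x)\rangle+\langle z(x),s\rangle=0\quad\text{on }\mathcal H(x).$$
Consequently, every relative interior point $R$ of the positive semidefinite part of $\mathcal L(x)$ has $\tau>0$ and satisfies

$$
\tau f(x)=\tau\ell(x)+\langle c,z\rangle . \tag{9}
$$

Its primal and dual blocks for a curved factor are positive multiples of $E_{11}$ and $E_{22}$, respectively. If there are no curved factors, Theorem 1 and (9) finish the proof.

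**Step 3: the points of contact.** Apply Lemma 5 to $\mathcal L(x)$, obtaining $x_0$. In (6), take $\mathcal L'=\Psi(\eta)\mathcal H(x)$ and treat $\eta$ as unknown. For each curved factor, add the equation that the off-diagonal entry of the primal block of $R$ vanishes. The solution from Lemma 5, together with $\eta(x)$, satisfies this system. We show that its Jacobian at $x_0$ is injective.

The path $W(\mu)$ is block diagonal, so the weight spaces split over the blocks. By the form of $W(0)$, in a primal curved block $e_1$ has weight zero and $e_2$ has positive weight. In a dual curved block the roles are reversed.

By (8), the derivative of $\Psi(\eta)\Psi(\eta(x_0))^{-1}$ in a direction $\dot\eta$ therefore sends $B_j$ into $\rho(\Omega')B_j+F_{w_j}$. Here $\Omega'$ is the raising matrix with primal blocks $-\dot\eta_iE_{21}$, dual blocks $\dot\eta_iE_{12}$, and zeros elsewhere. A kernel vector of the Jacobian thus satisfies
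$$\rho(\dot\Omega-\Omega')B_j\in\mathcal L(x_0)+F_{w_j}\quad\text{for all }j.$$
Lemma 4 gives $\dot\Omega=\Omega'$.

The variation of $R$ lies in $\rho(\dot\Omega)W(0)+F_0$. If the $i$th primal curved block of $W(0)$ is $\lambda_iE_{11}$, its off-diagonal entry therefore varies by $-\lambda_i\dot\eta_i$. Since $\lambda_i>0$, the added equations force $\dot\eta=0$. Hence $\dot\Omega=0$, and $\dot Y_j=0$ as in Theorem 1.

Finally, each entry of $\Psi(\eta)^{-1}$ is constant or an analytic function of a single $\eta_i$. Introduce unknowns for these entries and for the intermediate products, and add (9). This gives an analytic regular system of size $O(n^4)$. ∎

### 5.2 From regular systems to lifts

For the converse, we factor the gap between a convex function and its tangent planes through $2\times2$ matrices, in the manner of [10, 21, 22].

**Proposition 2.** *Let $f$ be convex near $0\in\mathbb R^N$, with a regular system of size $k$ at $0$ and a Hessian of constant rank near $0$. There is a set $\mathcal C'$ with a second-order lift of order $O((k+N)^2)$ such that, for all $x$ near $0$ and all $t$,*
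$$(x,t)\in\mathcal C'\iff t\ge f(x).$$

*Proof.* Let $r$ be the rank. If $r=0$, then $f$ is affine and the claim is clear. Otherwise choose coordinates in which the leading $r\times r$ block of $\nabla^2f(0)$ is positive definite. For $a\in\mathbb R^r$ near $0$, let
$$T_a(x)=\gamma_0(a)+\langle\gamma(a),x\rangle$$
be the tangent function of $f$ at $(a,0)$.

By the constant rank theorem, there is a continuous map $b(x)$ with $b(0)=0$ and $\nabla f(x)=\nabla f(b(x),0)$. Points of a convex function with equal gradients have the same tangent function. Thus
$$\sigma(x,a):=f(x)-T_a(x)\ge0,\qquad \sigma(x,b(x))=0 .$$

Let $G(x,y)=0$ be the regular system, with $f=y_1$. At $x=(a,0)$, adjoin the equations
$$G_y^T\lambda=e_1,\qquad \gamma=-G_x^T\lambda,\qquad \gamma_0=y_1-\langle\gamma,x\rangle .$$
The vector $\zeta(a)=(a,y,\lambda,\gamma,\gamma_0)\in\mathbb R^K$, with $K=O(k+N)$, locally parametrizes the solutions of a quadratic system $P(\zeta)=0$. The Jacobian $DP$ has full row rank. Put $J=DP(\zeta(0))$ and $\Delta=\zeta(a)-\zeta(b(x))$.

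We have $\sigma(x,a)=T_{b(x)}(x)-T_a(x)=\langle h(x),\Delta\rangle$, with $h$ affine. Since $b(x)$ minimizes $\sigma(x,\cdot)$, there is a continuous multiplier $\nu(x)$ with $h(x)=DP(\zeta(b(x)))^T\nu(x)$. Let $P_2$ be the quadratic part of $P$. Taylor's formula is exact, and gives $DP(\zeta(b(x)))\Delta=-P_2(\Delta)$. Therefore
$$\sigma(x,a)=-\langle\nu(x),P_2(\Delta)\rangle=\Delta^TH(x)\Delta$$
for a continuous symmetric matrix $H(x)$.

The function $\sigma(0,\cdot)$ has a positive definite Hessian at $0$. Hence $H(0)$ is positive definite on $\ker J$, and $H(0)+2\beta J^TJ\succ0$ for large $\beta$. Because $P$ is quadratic, we also have
$$\big(DP(\zeta(a))+DP(\zeta(b(x)))\big)\Delta=0.$$
Multiply this identity by $\beta\Delta^TJ^T$, add it to the formula for $\sigma$, and symmetrize. We obtain
$$\sigma(x,a)=\Delta^T\big(H_1(x)+H_2(a)\big)\Delta,$$
with $H_1$ and $H_2$ continuous. After moving a constant matrix between them, $H_1(0)=H_2(0)\succ0$.

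There is a basis $v_iv_i^T$ of $\mathbb S^K$ whose sum is $H_1(0)$: take any basis of positive semidefinite rank-one matrices and apply a congruence. Near $0$, the coordinates $p_i(x)$ of $H_1(x)$ and $q_i(a)$ of $H_2(a)$ in this basis are positive. With $l_i=v_i^T\zeta$, we get
$$\sigma(x,a)=\sum_i\big(p_i(x)+q_i(a)\big)\big(l_i(a)-l_i(b(x))\big)^2 .$$
For scalars $l,l'$, the square $(l-l')^2$ is the inner product of $(1,l')^T(1,l')$ and $(l,-1)^T(l,-1)$. Hence, for $x$ near $0$ and $a$ in a neighborhood $V$ of $0$,
$$\sigma(x,a)=\sum_{j=1}^{K(K+1)}\langle X_j(x),S_j(a)\rangle,\qquad X_j(x),\,S_j(a)\in\mathbb S^2_+ .$$

Let $\mathcal C'$ consist of the pairs $(x,t)$ for which there are $Z_0,Z_j\in\mathbb S^2_+$ with
$$t-T_a(x)=\operatorname{tr}Z_0+\sum_j\langle Z_j,S_j(a)\rangle\qquad\text{for all }a\in V.$$
These equations define an affine subspace, so this is a lift of the stated order.

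Let $x$ be near $0$. If $t\ge f(x)$, take $Z_j=X_j(x)$ and $\operatorname{tr}Z_0=t-f(x)$. Conversely, the equation for $a=b(x)$ implies $t\ge f(x)$. ∎

### 5.3 The equivalence

Let $\mathcal C\subsetneq\mathbb R^N$ be closed, convex and semialgebraic, with nonempty interior. A *boundary polynomial* of $\mathcal C$ is an irreducible real polynomial that vanishes on a nonempty open subset of $\partial\mathcal C$.

Call $v\in\partial\mathcal C$ *ordinary* if two conditions hold near $v$:

- The boundary is the zero set of a boundary polynomial $g_v$ with nonzero gradient.
- Its second fundamental form has constant rank.

Ordinary points are open and dense in $\partial\mathcal C$. Indeed, the singular points of the Zariski closure of $\partial\mathcal C$ have dimension at most $N-2$, and the rank of a continuous matrix function is locally constant on a dense open set.

Let $\operatorname{std}(\mathcal C,v)$ be the least order of a lift of a set that agrees with $\mathcal C$ near $v$. Define $\operatorname{psd}(\mathcal C,v)$ and $\operatorname{soc}(\mathcal C,v)$ likewise, using semidefinite and second-order lifts. Then $\operatorname{std}\le\operatorname{psd}\le\operatorname{soc}$.

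**Theorem 3.** *For every such set $\mathcal C$, the following statements hold, with absolute constants in all bounds.*

1. *If a boundary polynomial $g$ of degree $d$ vanishes on $\partial\mathcal C$ near $v\in\partial\mathcal C$, then*
$$\operatorname{circ}(g)\le\mathrm{poly}(\operatorname{std}(\mathcal C,v),N,d).$$
*In particular, a lift of $\mathcal C$ of order $n$ gives $\operatorname{circ}(g)\le\mathrm{poly}(n,N,\deg g)$ for every boundary polynomial $g$.*
2. *At every ordinary point $v$,*
$$\operatorname{soc}(\mathcal C,v)=O\big((\operatorname{circ}(g_v)+N)^2\big).$$
3. *At every point $v$ of a dense open subset of $\partial\mathcal C$,*
$$\operatorname{soc}(\mathcal C,v)=O\big((\operatorname{psd}(\mathcal C,v)^4+N)^2\big).$$

*Proof.* Choose coordinates $(x,t)$ in which the $t$-axis points from $v$ into the interior of $\mathcal C$. Near $v$, the set $\mathcal C$ is then the epigraph of a finite convex function $f$.

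*Statement 1.* The admissible directions form an open set, so we may arrange that $t^d$ occurs in $g$. Apply Proposition 1 and then Lemma 2. Undoing the change of coordinates costs $O(N^2)$ operations.

*Statement 2.* The $t$-axis is transversal to the boundary, so $\partial g_v/\partial t\ne0$ at $v$. Take as unknowns $t$, the original coordinates and the gates of a circuit for $g_v$. Their defining equations, together with $g_v=0$, form a regular system for $f$ of size $O(\operatorname{circ}(g_v)+N)$. Proposition 2 applies.

*Statement 3.* On the ordinary points, $\operatorname{soc}(\mathcal C,\cdot)$ is finite by statement 2. It is integer-valued and upper semicontinuous, and hence locally constant on a dense open subset. Let $v$ lie in this subset. By Proposition 1, $f$ has a regular system of size $O(\operatorname{psd}(\mathcal C,v)^4)$ at the projections of ordinary points $v'$ arbitrarily near $v$. Proposition 2 bounds $\operatorname{soc}(\mathcal C,v')$, which equals $\operatorname{soc}(\mathcal C,v)$. ∎

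**Remark 1.** Statement 3 does not involve the degree of the boundary. Its restriction to a subset of the boundary is necessary. The cone $\mathbb S^3_+$ has no second-order lift [8], and a lift near its apex would give one by homogenization.

### 5.4 Two explicit families

For $n\ge3$ and $0<r\le n^{-3}$, let
$$\mathcal E_n(r)=\{(x,t)\in\mathbb R^{n\times n}\times\mathbb R:\ |x_{ij}|\le r\ \text{for all }i,j,\ \ t\ge\|x\|_F^2+\operatorname{per}_n(x)\}.$$
On the box, the absolute row sums of the Hessian of $\operatorname{per}_n$ are at most
$$(n-1)^2(n-2)!\,r^{n-2}\le n^{6-2n}\le1.$$
Thus $\mathcal E_n(r)$ is convex.

**Corollary 2.** *The following statements are equivalent.*

1. *$\mathrm{VP}=\mathrm{VNP}$ over $\mathbb R$.*
2. *For some radii $r_n\in(0,n^{-3}]$, the sets $\mathcal E_n(r_n)$ have second-order lifts of order $\mathrm{poly}(n)$.*
3. *For some such radii, they have lifts of order $\mathrm{poly}(n)$ over standard cones.*

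*Proof.* Assume statement 1. Apply Proposition 2 at $0$ to $\|x\|_F^2+\operatorname{per}_n(x)$, whose Hessian is positive definite. Then impose the $2n^2$ inequalities of a sufficiently small box. This gives statement 2, which implies statement 3.

Assume statement 3. Theorem 3 gives circuits of polynomial size for the boundary polynomials $t-\|x\|_F^2-\operatorname{per}_n(x)$, and hence for $\operatorname{per}_n$. ∎

For the second family, take variables $x_v$ on the vertices and $w_e$ on the edges of $K_{n,n}$. Its matching polynomial is
$$m_n(x,w)=\sum_{M\text{ matching}}(-1)^{|M|}\prod_{v\text{ not covered by }M}x_v\ \prod_{e\in M}w_e^2 .$$
It is hyperbolic in the direction $(\mathbf 1,0)$, and its closed hyperbolicity cone $\Lambda_n$ is a spectrahedron [2].

**Corollary 3.** *If $\Lambda_n$ has a lift of order $k$ over a standard cone, then $\operatorname{circ}(\operatorname{per}_n)\le\mathrm{poly}(k,n)$. In particular, if $\mathrm{VP}\neq\mathrm{VNP}$ over $\mathbb R$, the cones $\Lambda_n$ have no such lifts of polynomial order.*

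*Proof.* We first check that $m_n$ is irreducible. Suppose it is a product of two nonconstant factors, necessarily homogeneous. At $w=0$, these factors split $\prod_vx_v$ according to a nontrivial partition of the vertices. Choose an edge $uv$ across this partition. Set all other edge variables to zero and all other vertex variables to one. This factors the irreducible polynomial $x_ux_v-w_{uv}^2$ into nonconstant factors, a contradiction.

Thus $m_n$ is a boundary polynomial of $\Lambda_n$, and Theorem 3 gives $\operatorname{circ}(m_n)\le\mathrm{poly}(k,n)$.

If $w_{ij}^2=y_{ij}$ for all $i,j$, then $\operatorname{per}_n(y)=(-1)^nm_n(0,w)$. These equations and a circuit for $m_n$ form a regular system for $\operatorname{per}_n$ at the all-ones matrix. Lemma 1 completes the proof. ∎

## 6 Conclusions

Near generic inputs, the relative interior oracle for semidefinite homogeneous models can be replaced by a nonsingular quadratic system of polynomial size, however degenerate the problems are. Polynomials of polynomial degree therefore gain at most a polynomial saving from the oracle. Near a generic point of a boundary of polynomial degree, the order of an optimal lift is polynomially equivalent to circuit size, and second-order cones already achieve it.

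These results are nonuniform. They neither locate the base point nor bound the neighborhood on which a system is valid, so they give no new bound on the Turing complexity of semidefinite feasibility. The superpolynomial lower bounds for explicit sets depend on Valiant's conjecture, and Corollary 2 shows that this dependence is unavoidable for the sets $\mathcal E_n(r)$. It remains open how lifts behave at exceptional boundary points, and how many local lifts are needed to assemble a global one.

## References

[1] F. Alizadeh, J.-P. A. Haeberly, and M. L. Overton. Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results. *SIAM J. Optim.*, 8, 1998.

[2] N. Amini. Spectrahedrality of hyperbolicity cones of multivariate matching polynomials. *J. Algebraic Combin.*, 50, 2019.

[3] S. Basu and A. Mohammad-Nezhad. On the central path of semidefinite optimization: degree and worst-case convergence rate. *SIAM J. Appl. Algebra Geom.*, 6, 2022.

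[4] P. Bürgisser. The complexity of factors of multivariate polynomials. *Found. Comput. Math.*, 4, 2004.

[5] P. Bürgisser, M. Clausen, and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

[6] J. X. da Cruz Neto, O. P. Ferreira, and R. D. C. Monteiro. Asymptotic behavior of the central path for a special class of degenerate SDP problems. *Math. Program.*, 103, 2005.

[7] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[8] H. Fawzi. On representing the positive semidefinite cone using the second-order cone. *Math. Program.*, 175, 2019.

[9] H. Fawzi and M. Safey El Din. A lower bound on the positive semidefinite rank of convex bodies. *SIAM J. Appl. Algebra Geom.*, 2, 2018.

[10] J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 38, 2013.

[11] J. W. Helton and J. Nie. Semidefinite representation of convex sets. *Math. Program.*, 122, 2010.

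[12] E. Kaltofen. Factorization of polynomials given by straight-line programs. In *Randomness and Computation*. JAI Press, 1989.

[13] G. R. Kempf. Instability in invariant theory. *Ann. of Math.*, 108, 1978.

[14] V. Kolmogorov, S. Naldi, and J. Zapata. Certifying solutions of degenerate semidefinite programs. arXiv:2405.13625, 2024.

[15] J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *Proc. STOC*, 2015.

[16] A. Leykin, J. Verschelde, and A. Zhao. Newton's method with deflation for isolated singularities of polynomial systems. *Theoret. Comput. Sci.*, 359, 2006.

[17] A. Mohammad-Nezhad, P. Sampourmahani, and T. Terlaky. Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization. arXiv:2611.07080, 2026.

[18] R. Oliveira. Conditional lower bounds on the spectrahedral representation of explicit hyperbolicity cones. In *Proc. ISSAC*, 2020.

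[19] F. Permenter, H. A. Friberg, and E. D. Andersen. Solving conic optimization problems via self-dual embedding and facial reduction: a unified approach. *SIAM J. Optim.*, 27:1257–1282, 2017. Numbering follows the preprint of August 18, 2016.

[20] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[21] C. Scheiderer. Second-order cone representation for convex sets in the plane. *SIAM J. Appl. Algebra Geom.*, 5, 2021.

[22] C. Scheiderer. Smooth hyperbolicity cones are second-order cone representable. Preprint, 2025.

[23] S. Sremac, H. J. Woerdeman, and H. Wolkowicz. Error bounds and singularity degree in semidefinite programming. *SIAM J. Optim.*, 31, 2021.

[24] V. Strassen. Vermeidung von Divisionen. *J. Reine Angew. Math.*, 264, 1973.

[25] S. P. Tarasov and M. N. Vyalyi. Semidefinite programming and arithmetic circuit evaluation. *Discrete Appl. Math.*, 156, 2008.

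[26] L. G. Valiant. Completeness classes in algebra. In *Proc. STOC*, 1979.

[27] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 9:1051–1094, 1996.

[28] Y. Ye, M. J. Todd, and S. Mizuno. An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm. *Math. Oper. Res.*, 19:53–67, 1994.
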